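# Identification of Latent Confounding against Selection Bias Based on the Star–Triangle Relation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order cumulants are used to infer that two observed variables are dependent only through a latent common cause. Sample selection also creates dependence, and we ask whether non-Gaussianity separates the two explanations. It does not always. A latent confounder with hyperbolic secant sources gives exactly the distribution of two independent variables under selection. We determine all such coincidences for sources with positive log-concave densities. Either all three sources are Gaussian, or they are shifted and exponentially tilted Faddeev–Volkov weights, an explicit family of solutions of the Yang–Baxter equation. In every other case, no selection rule based on a linear score can imitate the confounder. For exponential tails, the classification also covers a directed edge between the observed variables.

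## 1 Introduction

Two variables that do not cause each other can be dependent because they share a latent cause, or because both influence whether a unit enters the sample (Figure 1). The difference matters, since in the second case the population has no dependence at all.

```
        L                 X       Y
      /   \                \     /
     v     v                v   v
    X       Y              [kept]
       (a)                   (b)
```
*Figure 1: (a) Latent confounding. (b) Selection from an independent population.*

Much is known about latent confounders in linear non-Gaussian models. Chen et al. (2024) recognize Figure 1(a) from the joint cumulant identities

$$\mathcal C_{i+1,j+1}(X,Y)^2=\mathcal C_{i,j+2}(X,Y)\,\mathcal C_{i+2,j}(X,Y),\qquad i,j>0,\tag{1}$$

and orient an edge between $X$ and $Y$ when these fail. Later work treats more confounders and larger graphs (Schkoda, Robeva, and Drton 2024; Chen et al. 2025; Cai and Hara 2026), and goodness of fit (Schkoda and Drton 2023). These results assume an unselected sample.

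Methods that allow selection use other information. FCI uses conditional independence (Spirtes, Meek, and Richardson 1995), and Dai et al. (2025) use covariance ranks. Neither helps for a single dependent pair. Nanavati, Vreeken, and Kaltenpoth (2026) separate the two biases generically in parametric families, using several environments. The closest two-variable work is that of Zhang et al. (2016), which concerns causal direction under outcome-dependent selection without a confounder. To our knowledge, it has not been determined when the two structures in Figure 1 give the same non-Gaussian distribution.

This leaves two questions. 1) Can selection imitate a non-Gaussian confounder exactly? 2) If so, for which source distributions?

For the first, we observe that equality of the two densities has the form of the *star–triangle relation* of statistical mechanics. Its Faddeev–Volkov solution (Faddeev and Volkov 1993; Bazhanov, Mangazeev, and Sergeev 2007) therefore gives selected samples that satisfy Eq. (1) at every order.

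Our main result is the converse. Among positive log-concave sources, the Gaussian and Faddeev–Volkov families are the only exceptions. We assume no symmetry, analyticity or parametric form. The star–triangle literature constructs such solutions, and we know of no earlier uniqueness theorem in this setting.

## 2 Preliminary

### 2.1 Latent-Variable Model

We use the model of Chen et al. (2024),

$$X=\lambda_1L+E_X,\qquad Y=\lambda_2L+\eta X+E_Y,\qquad \lambda_1\lambda_2\ne0,\tag{2}$$

with independent sources $L,E_X,E_Y$. Figure 1(a) is the case $\eta=0$. We write $\theta=\eta+\lambda_2/\lambda_1$.

**Assumption 1.** Each source has a log-concave density that is positive on $\mathbb R$.

This includes the Gaussian, Gumbel, Laplace, logistic and hyperbolic secant laws. Let $f_1,f_2,f_3$ be the densities of

$$S_1=E_X/\lambda_1,\qquad S_2=E_Y/\lambda_2,\qquad S_3=-L.$$

The normalized pair $(X/\lambda_1,(Y-\eta X)/\lambda_2)$ equals $(S_1-S_3,S_2-S_3)$. Its density is $p(x,y)=\Phi(x,y,0)$, where

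$$\Phi(x_1,x_2,x_3)=\int f_1(x_1-l)f_2(x_2-l)f_3(x_3-l)\,dl .$$

From now on $\{i,j,k\}=\{1,2,3\}$, and $\mathrm i$ is the imaginary unit.

### 2.2 Selection Model

In the population, $X$ and $Y-\xi X$ are independent with arbitrary densities $a$ and $b$. A unit is kept with probability $c(Y-\mu X)$, where $\mu\ne\xi$ and $c:\mathbb R\to[0,1]$ is measurable. The observed density is proportional to

$$a(x)\,b(y-\xi x)\,c(y-\mu x).\tag{3}$$

We call the case $\xi=0$, which is Figure 1(b), *pure selection*.

### 2.3 Faddeev–Volkov Weights

For $0<\beta\le\beta'$ and $0<\alpha<(\beta+\beta')/2$, define

$$V_\alpha(x)=\exp\left(-\int_0^\infty\frac{(1-\cos xt)\,\sinh\frac{2\pi\alpha t}{\beta\beta'}}{t\,\sinh\frac{\pi t}{\beta}\,\sinh\frac{\pi t}{\beta'}}\,dt\right).\tag{4}$$

We use the following published facts.

**Fact 2.1** (Bazhanov, Mangazeev, and Sergeev 2007, Eqs. (11), (12), (14)). The function $e^{\alpha|x|}V_\alpha(x)$ has a finite positive limit as $|x|\to\infty$. Let $\tau_1,\tau_2,\tau_3>0$ have sum $(\beta+\beta')/2$, and put $\alpha_i=\tau_j+\tau_k$. Then

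$$\int\prod_{i=1}^3V_{\alpha_i}(x_i-l)\,dl\ \propto\ V_{\tau_1}(x_2-x_3)\,V_{\tau_2}(x_3-x_1)\,V_{\tau_3}(x_1-x_2).\tag{5}$$

The law with density proportional to $V_{\alpha_i}$ has cumulant generating function

$$K_i^*(s)=\int_0^\infty\frac{(\cosh su-1)\,\sinh\tau_iu}{u\,\sinh\frac{\beta u}2\,\sinh\frac{\beta'u}2}\,du,\qquad|\operatorname{Re}s|<\alpha_i .\tag{6}$$

In their notation $V_\alpha=W_\vartheta/W_\vartheta(0)$, with $\beta=2\pi\mathsf b$, $\beta'=2\pi/\mathsf b$ and $\alpha=(\mathsf b+\mathsf b^{-1})\vartheta$. Other values of $\beta\beta'$ follow by rescaling $x$. Eq. (6) is their Fourier self-duality.

## 3 Intuition

Take $\lambda_1=\lambda_2=1$ and $\eta=0$. Give each source the density $\pi^{-1}\operatorname{sech}x$, which underlies the usual log-cosh contrast in independent component analysis. Substituting $u=e^{2l}$ and using

$$\int_0^\infty\frac{\sqrt u\,du}{\prod_i(u+z_i^2)}=\frac{\pi}{\prod_{i<j}(z_i+z_j)},\qquad z_i>0,$$

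we obtain

$$p(x,y)=\frac1{2\pi^2}\,\operatorname{sech}\frac x2\,\operatorname{sech}\frac y2\,\operatorname{sech}\frac{y-x}2 .\tag{7}$$

The same distribution arises if we draw $X,Y$ independently from the density $(2\pi)^{-1}\operatorname{sech}(x/2)$ and keep the pair with probability $\operatorname{sech}((Y-X)/2)$. Half of the population is kept. No procedure can distinguish this sample from the confounded one. Eq. (7) is Eq. (5) with $(\beta,\beta')=(1,2)$, where $V_1(x)=\operatorname{sech}x$ and $V_{1/2}(x)=\operatorname{sech}(x/2)$.

To find all such identities, we send one variable to infinity. For exponential tails, the leading term forces the sources to be symmetric up to a shift and a tilt. Log-concavity gives the next term a fixed sign, so it can be extracted without assuming an asymptotic expansion. That term shows that a ratio of moment generating functions maps the two sides of a strip into two circles. Solving this mapping problem gives Eq. (6).

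## 4 Main Results

### 4.1 Exceptional Distributions

Choose $\tau_1,\tau_2,\tau_3>0$ and $0<\beta\le2\min_i\tau_i$, and set

$$\beta'=2(\tau_1+\tau_2+\tau_3)-\beta,\qquad\alpha_i=\tau_j+\tau_k .$$

We call $(S_1,S_2,S_3)$ a **Faddeev–Volkov (FV) triple** if, for some such parameters and real $m_i,t_i$,

$$f_i(x)\propto e^{t_ix}\,V_{\alpha_i}(x-m_i),\qquad|t_i|<\alpha_i,\qquad t_1+t_2+t_3=0 .$$

The first theorem translates Fact 2.1 into causal terms.

**Theorem 4.1.** *Every FV triple satisfies Assumption 1. If $X,Y$ are generated by Eq. (2) from an FV triple, then they also follow the selection model (3) with $\xi=\eta$ and $\mu=\theta$.*

### 4.2 Identifiability

We begin with light tails. Here the confounding may be nonlinear and of any dimension, and Assumption 1 is not needed. The condition on $c$ covers logistic, probit, threshold and interval selection.

**Theorem 4.2.** *Let $X,Y$ follow the selection model (3), with $a>0$ and with $c$ log-concave and nonconstant. Suppose that $\mathbb E[e^{\sigma Y}\mid X]<\infty$ almost surely for every real $\sigma$. If $Y=U+E$ with $E$ independent of $(X,U)$, then $E$ is Gaussian or constant.*

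By Eq. (7), it is not enough to assume exponential moments for $\sigma$ near zero. The next theorem describes what happens for exponential tails. Its tail condition holds, for example, when the densities of $E_X$ and $E_Y$ decay at finite exponential rates on both sides.

**Theorem 4.3.** *Let $X,Y$ be generated by Eq. (2) under Assumption 1, and suppose that their joint moment generating function is finite only on a bounded set. Their density is almost everywhere a product of three nonnegative measurable functions of pairwise non-proportional linear forms if and only if $(S_1,S_2,S_3)$ is an FV triple. The forms are then $x$, $y-\eta x$ and $y-\theta x$, up to scale.*

This covers every unconfounded linear model with selection on one linear score, whichever way its edge points. If $\eta\theta\ne0$, none of the three forms is $y$. An acyclic selection model can then fit only if it has the edge $X\to Y$ with $\xi\in\{\eta,\theta\}$. These are the two roots of the quadratic equation of Chen et al. (2024).

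Combining these theorems, and excluding the intermediate tail behaviors, gives the answer for Figure 1. It needs no further condition on the tails or on $c$.

**Theorem 4.4.** *Let $X,Y$ be generated by Eq. (2) with $\eta=0$ under Assumption 1. Their distribution can be produced by pure selection if and only if all three sources are Gaussian or $(S_1,S_2,S_3)$ is an FV triple.*

The proofs are in the appendix.

## 5 Examples

**[Case 1]: One source can settle the question.** Under Assumption 1, pure selection cannot imitate Figure 1(a) if even one source is Gumbel, Laplace or logistic, whatever the coefficients. Indeed, FV densities are smooth and have two exponential tails, which excludes the first two laws. By Eq. (6), $u^2$ times the Lévy density of an FV law is smooth at zero. For the standard logistic law this function is $|u|/(e^{|u|}-1)$, which is not smooth.

**[Case 2]: Positivity is needed.** Let $-E_X$ and $E_Y$ be standard exponential, let $L$ be standard logistic, and take $\lambda_1=\lambda_2=1$, $\eta=0$. Direct integration gives

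$$p(x,y)=\tfrac12\operatorname{sech}\tfrac x2\,\operatorname{sech}\tfrac y2\cdot e^{-(y-x)}\sinh\tfrac{y-x}2\,\mathbf 1_{\{y>x\}} .$$

This is a pure selection density with log-concave sources outside both exceptional families.

**[Case 3]: Log-concavity is needed.** Eq. (5) also holds when $2\min_i\tau_i<\beta\le\beta'$. The tails determine the $\tau_i$, and Eq. (6) then determines $\beta$. These positive solutions are therefore not FV triples as defined above.

## 6 Discussion and Conclusion

Non-Gaussianity alone does not separate a latent confounder from selection, so even the full set of identities (1) cannot certify a common cause. For positive log-concave sources, however, the non-Gaussian exceptions form one explicit finite-dimensional family. The result also characterizes the log-concave Faddeev–Volkov weights from a single instance of the star–triangle relation, with no spectral parameter assumed.

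These are statements about distributions, and we do not construct a finite-sample test. The classification remains open for sources that vanish somewhere, such as exponential and gamma laws, for sources that are not log-concave, and for several confounders or selection scores.

## References

- Bazhanov, V. V.; Mangazeev, V. V.; and Sergeev, S. M. 2007. Faddeev–Volkov solution of the Yang–Baxter equation and discrete conformal symmetry. *Nuclear Physics B* 784. arXiv:hep-th/0703041.
- Cai, M.; and Hara, H. 2026. Learning sparsest linear causal DAGs with latent confounders via higher-order cumulants. arXiv:2607.05984.
- Chen, W.; Huang, Z.; Cai, R.; Hao, Z.; and Zhang, K. 2024. Identification of causal structure with latent variables based on higher order cumulants. *AAAI*. arXiv:2312.11934.
- Chen, W.; et al. 2025. Identification of causal direction under an arbitrary number of latent confounders. arXiv:2510.22711.
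- Dai, H.; et al. 2025. Latent variable causal discovery under selection bias. *ICML*.
- Faddeev, L.; and Volkov, A. Y. 1993. Abelian current algebra and the Virasoro algebra on the lattice. *Physics Letters B* 315.
- Kagan, A. M.; Linnik, Y. V.; and Rao, C. R. 1973. *Characterization Problems in Mathematical Statistics*. Wiley.
- Karlin, S. 1968. *Total Positivity*. Stanford University Press.
- Nanavati, P.; Vreeken, J.; and Kaltenpoth, D. 2026. Identifying structural biases from causal mechanism shifts. arXiv:2606.18834.
- Schkoda, D.; and Drton, M. 2023. Goodness-of-fit tests for linear non-Gaussian structural equation models. arXiv:2311.04585.
- Schkoda, D.; Robeva, E.; and Drton, M. 2024. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.
- Spirtes, P.; Meek, C.; and Richardson, T. 1995. Causal inference in the presence of latent variables and selection bias. *UAI*.
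- Zhang, K.; Zhang, J.; Huang, B.; Schölkopf, B.; and Glymour, C. 2016. On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. *UAI*.

## Appendix A: Proofs

The use of finite differences follows the classical proof of the Darmois–Skitovich theorem (Kagan, Linnik, and Rao 1973). Removing periodic factors by a growth bound follows Wielandt's characterization of the gamma function.

Under Assumption 1, the score $\psi_i=(\log f_i)'$ is nonincreasing. Write $\psi_i(-\infty)=\alpha_i^-$ and $\psi_i(+\infty)=-\alpha_i^+$, with $\alpha_i^\pm\in(0,\infty]$. For real $s$, the transform $F_i(s)=\int e^{sx}f_i(x)\,dx$ is finite exactly on $J_i=(-\alpha_i^-,\alpha_i^+)$.

**Lemma A.1.** *Under Assumption 1, suppose that $p(x,y)=a(x)b(y)c(y-\mu x)$ almost everywhere, with nonnegative measurable factors and $\mu\ne0$. Then the factors have positive $C^1$ versions. Moreover, $\log c$ is not affine, and it is concave if $\mu>0$ and convex if $\mu<0$.*

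*Proof.* The density $p$ is positive and $C^1$, since each $f_i$ is bounded with $f_i'\in L^1$. For almost every $y$ in a bounded interval, we can choose $x\in[0,1]$ at which the identity holds and $|\log a(x)|,|\log c(y-\mu x)|\le N$, with $N$ independent of $y$. So $\log b$ is locally essentially bounded, and likewise for the other factors. Averaging the logarithmic identity in $x$ against a smooth bump gives a $C^1$ version of $\log b$. The other factors follow by linear changes of variables.

Each kernel $f_i(x-l)$ is totally positive of order two. By the composition formula (Karlin 1968), so is $p$. Thus $-\mu(\log c)''\ge0$ as a distribution. If $\log c$ were affine, the two coordinates would be independent, whereas their covariance is $\operatorname{Var}S_3>0$. ∎

### A.1 Proof of Theorem 4.1

By Eq. (4),

$$-(\log V_\alpha)''(x)=\int_0^\infty\cos(xt)\,\frac{\sinh(2\pi\alpha t/\beta\beta')}{\sinh(\pi t/\beta)}\cdot\frac{t}{\sinh(\pi t/\beta')}\,dt .$$

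The functions $\sinh(ut)/\sinh(vt)$ for $0<u\le v$, and $t/\sinh(vt)$, are positive definite. Hence the integral is nonnegative when $\alpha\le\beta'/2$. For $\alpha=\alpha_i$, this condition is $\beta\le2\tau_i$. So Assumption 1 holds.

Up to a translation, Eq. (5) gives, for every real $\nu$,

$$p(x,y)\propto\big[e^{(t_1+\nu)x}V_{\tau_2}(x)\big]\big[e^{(t_2-\nu)y}V_{\tau_1}(y)\big]\big[e^{\nu(y-x)}V_{\tau_3}(y-x)\big].$$

The three factors are bounded and integrable if $|t_1+\nu|<\tau_2$, $|t_2-\nu|<\tau_1$ and $|\nu|<\tau_3$. These intervals for $\nu$ meet pairwise because $|t_i|<\alpha_i$, so they have a common point. Returning to the original coordinates gives Eq. (3). ∎

### A.2 Proof of Theorem 4.2

Let $\hat b,\hat c$ be the two-sided Laplace transforms of $b,c$, finite on the real intervals $I_b\ni0$ and $I_c$. Since $c$ is log-concave and not log-affine, $I_c$ is open and nonempty. Fix $t_0\in I_c$.

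If $I_c$ is bounded above, then $c(u)\ge e^{-Cu}$ for some $C$ and all large $u$. The conditional moment assumption then gives $[0,\infty)\subset I_b$. Similarly, $(-\infty,0]\subset I_b$ if $I_c$ is bounded below. Hence every real $\sigma$ can be written as

$$\sigma=s+t,\qquad s\in I_b,\quad t\in I_c,\quad\text{with }s=0\text{ or }t=t_0 .\tag{8}$$

Put $G(z)=\mathbb Ee^{zE}$. We compute $\mathbb E[e^{s(Y-\xi X)+t(Y-\mu X)}/a(X)]$ from both descriptions of $(X,Y)$. For $\operatorname{Re}s\in I_b$ and $\operatorname{Re}t\in I_c$, this gives

$$\text{const}\cdot\hat b(s)\hat c(t)=G(s+t)\;\mathbb E\big[e^{s(U-\xi X)+t(U-\mu X)}/a(X)\big].\tag{9}$$

By Tonelli's theorem and Eq. (8), $G$ is entire.

Suppose that $G(z)=0$, and split $\operatorname{Re}z=s+t$ as in Eq. (8). Then $\hat b(s+\mathrm i\omega)\hat c(z-s-\mathrm i\omega)=0$ for all real $\omega$. The first factor is nonzero for small $\omega$, so the analytic function $\hat c$ vanishes on a segment, which is impossible. Thus $G=e^K$ with $K$ entire.

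For real $s,t$ as in Eq. (8), the triangle inequality in Eq. (9) gives

$$\frac{|G(\sigma+\mathrm i\omega)|}{G(\sigma)}\ge\max\left\{\frac{|\hat b(s+\mathrm i\omega)|}{\hat b(s)},\frac{|\hat c(t+\mathrm i\omega)|}{\hat c(t)}\right\}.$$

Since $s=0$ or $t=t_0$, there is $\delta>0$ such that the right side is at least $1/2$ for all $\sigma$ and all $|\omega|\le\delta$. On this strip, $K(\sigma)-\operatorname{Re}K(\sigma+\mathrm i\omega)$ lies in $[0,\log2]$ and has Laplacian $K''(\sigma)\ge0$. Testing against translates of a fixed bump shows that $\int_n^{n+1}K''$ is bounded in $n$. Hence

$$\operatorname{Re}K(z)\le K(\operatorname{Re}z)\le C(1+|z|^2).$$

By the Borel–Carathéodory inequality, $K$ is a polynomial of degree at most two. ∎

### A.3 Proof of Theorem 4.3

The "if" part is Theorem 4.1. For the "only if" part we work with $p$ and $\Phi$, and use two standard facts.

- **(PL)** Let $g$ be analytic on a closed vertical strip of width $d$, with $\log|g|\le Ce^{\rho|\operatorname{Im}s|}$ for some $\rho<\pi/d$. Then $|g|$ is at most its supremum on the boundary (Phragmén–Lindelöf).
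- **(Per)** Let $g$ be analytic on a vertical strip of width greater than $d$, with period $d$. If $g=O(e^{\rho|\operatorname{Im}s|})$ on closed substrips for some $\rho<2\pi/d$, then $g$ is constant. This follows from its Laurent series in $e^{2\pi\mathrm is/d}$.

**Step 1: the three forms.** The density $p$ is log-concave by Prékopa's theorem. Therefore $h(v)=-\lim_{N\to\infty}N^{-1}\log p(Nv)$ is the support function of the domain of its moment generating function,

$$D=\{(s,t):s\in J_1,\ t\in J_2,\ -s-t\in J_3\}.$$

This is a bounded polygon. So $h$ is finite and piecewise linear, with kinks exactly along the outer normals of $D$. Each normal is parallel to $(1,0)$, $(0,1)$ or $(1,1)$.

Let $v_1,v_2,v_3$ span the kernels of the three forms. Mixed third differences in these directions annihilate $\log p$, and hence $h$. Thus $\partial_{v_1}\partial_{v_2}\partial_{v_3}h=0$ as a distribution, which forces every kink to be parallel to some $v_i$. A bounded polygon has two non-parallel normals. After permuting the sources, we may therefore assume that $p=a(x)b(y)c(y-\mu x)$ with $\mu\ne0$. Then

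$$h(x,y)-h(x,0)-h(0,y)=\lim_{N\to\infty}\frac1N\log\frac{c(-N\mu x)\,c(Ny)}{c(N(y-\mu x))}.$$

By Lemma A.1, the two asymptotic slopes of $\log c$ exist and differ. Taking $y=\mu x$ shows that they are finite. Hence $h$ has a kink at $(1,\mu)$, and $\mu=1$. This proves the claim about the forms, and

$$\Phi(x_1,x_2,x_3)=w_1(x_2-x_3)\,w_2(x_3-x_1)\,w_3(x_1-x_2).\tag{10}$$

By symmetry, each $\log w_i$ is concave with finite, distinct asymptotic slopes.

Multiply each $w_i$ by an exponential so that its slopes become $\pm\tau_i$, with $\tau_i>0$. This multiplies $\Phi$ by $e^{-\sum t_ix_i}$ with $\sum t_i=0$, which amounts to replacing $f_i$ by $e^{-t_ix}f_i$. The translated domain has support function $\sum_i\tau_i|x_j-x_k|$. It is therefore the hexagon

$$\Big\{\textstyle\sum_i s_i=0,\ |s_i|<\alpha_i\Big\},\qquad\alpha_i=\tau_j+\tau_k .$$

All six sides are present, so the new intervals are $J_i=(-\alpha_i,\alpha_i)$. The original densities were integrable, so $|t_i|<\alpha_i$. It remains to show that the new $f_i$ are proportional to translates of $V_{\alpha_i}$.

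**Step 2: no zeros.** Suppose that $F_2(z)=0$ with $|\operatorname{Re}z|<\alpha_2$. Integrate Eq. (10) against $e^{zx_2}$, which converges absolutely because $\alpha_2<\alpha_1+\alpha_3$. We get

$$\int e^{zx_2}w_3(x_1-x_2)w_1(x_2-x_3)\,dx_2=0\quad\text{for all }x_1,x_3 .$$

Write $z=z_1+z_3$ with $|\operatorname{Re}z_i|<\tau_i$. Then $e^{z_1u}w_1(u)$ and $e^{-z_3u}w_3(u)$ have zero convolution. This is impossible, since their Fourier transforms are nonzero analytic functions.

By symmetry, each $K_i=\log F_i$ is analytic on $|\operatorname{Re}s|<\alpha_i$. Its real part is bounded above on $|\operatorname{Re}s|\le\alpha'$ for every $\alpha'<\alpha_i$. Map that strip to a half-plane by $e^{\mathrm i\pi s/(2\alpha')}$, and apply Carathéodory's bound for functions of positive real part. On closed substrips, this gives

$$K_i(s)=O(e^{\rho|\operatorname{Im}s|})\quad\text{for every }\rho>\pi/(2\alpha_i).\tag{11}$$

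In particular, (Per) applies to functions with this growth and any period below $2\alpha_i$.

**Step 3: symmetry of the sources.** Divide Eq. (10) by $f_1(x_1)$ and let $x_1\to\pm\infty$. The ratio $f_1(x_1-l)/f_1(x_1)$ tends to $e^{\pm\alpha_1l}$ and is at most $e^{\alpha_1|l|}$. Dominated convergence gives

$$\int e^{\pm\alpha_1l}f_2(x_2-l)f_3(x_3-l)\,dl=C_\pm\,w_1(x_2-x_3)\,e^{\pm(\tau_3x_2+\tau_2x_3)},\tag{12}$$

where $C_\pm=\lim_{x\to\pm\infty}w_3(x)w_2(-x)/f_1(x)\in(0,\infty)$. With $W$ the Laplace transform of $w_1$, this reads

$$C_\pm W(s)=F_2(s\mp\tau_3)\,F_3(-s\mp\tau_2),\qquad|\operatorname{Re}s|<\tau_1 .\tag{13}$$

Put $\nabla_jg(s)=g(s+\tau_j)-g(s-\tau_j)$. Comparing the two signs, and permuting the indices, gives

$$(\nabla_jK_i)(s)+(\nabla_iK_j)(-s)=\text{const},\qquad|\operatorname{Re}s|<\tau_k .\tag{14}$$

The odd parts $O_i$ of the $K_i$ thus satisfy $\nabla_jO_i+\nabla_iO_j=\text{const}$. To apply a further difference, we smooth them:

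$$\bar O_i(s)=\pi^{-1/2}\int O_i(\mathrm i\omega)\,e^{(s-\mathrm i\omega)^2}\,d\omega .$$

This function is entire and obeys the bound (11) on every vertical strip of finite width. For $|\operatorname{Re}s|<\alpha_i$, a contour shift shows that it equals $\pi^{-1/2}\int O_i(s+\mathrm i\omega)e^{-\omega^2}d\omega$. Hence $\nabla_j\bar O_i+\nabla_i\bar O_j$ is constant on $\mathbb C$.

The three functions $Q_i=\nabla_j\nabla_k\bar O_i$ therefore satisfy $Q_i+Q_j=0$ for every pair, so all of them vanish. Two applications of (Per) show that $\bar O_i$ is affine. Gaussian smoothing is injective on functions of exponential growth, so $O_i$ is linear.

After translations, each $f_i$ is thus even. Then $\Phi$ is even. Replacing $w_i(u)$ by $\sqrt{w_i(u)w_i(-u)}$, we may take each $w_i$ even as well.

**Step 4: the second tail exponent.** The functions $\tilde f_i(x)=e^{\alpha_ix}f_i(x)$ and $\tilde w_i(x)=e^{\tau_ix}w_i(x)$ are nondecreasing. By the formula for $C_+$, we have $\tilde f_i\asymp\tilde w_j\tilde w_k$ on $[0,\infty)$. Take the lower sign in Eq. (12), set $x_3=0$, and restrict the integral to $|l|\le1$. On $[0,\infty)$ this gives

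$$\tilde w_1\gtrsim\tilde f_2\asymp\tilde w_1\tilde w_3 .$$

So $\tilde w_3$ is bounded, and by symmetry all six functions are bounded. Multiply them by constants so that each tends to $1$ at $+\infty$. The right side of Eq. (10) acquires a constant factor $Z$, and $C_\pm=Z$. Put $d_i=1-\tilde w_i\in[0,1]$.

At $(x_1,x_2,x_3)=(x,0,-y)$, Eq. (10) becomes

$$\int\tilde f_1(x-l)\tilde f_3(y+l)\,\nu(dl)=\tilde w_3(x)\tilde w_1(y)\tilde w_2(x+y),$$

where $\nu(dl)=Z^{-1}e^{(\alpha_1-\alpha_3)l}f_2(l)\,dl$. Letting $x$, $y$ or both tend to infinity evaluates the integrals of $\tilde f_3(y+l)$, $\tilde f_1(x-l)$ and $1$. Therefore

$$0\le\int\big(1-\tilde f_1(x-l)\big)\big(1-\tilde f_3(y+l)\big)\,\nu(dl)=d_3(x)d_1(y)-\tilde w_3(x)\tilde w_1(y)\,d_2(x+y).$$

Hence there is $C$ such that $d_i(x+y)\le C\,d_j(x)d_k(y)$ for $x,y\ge0$ and all permutations. Taking $y=0$ shows that the $d_i$ are comparable on $[0,\infty)$. With $d=\max_id_i$, the function $Cd$ is submultiplicative there and tends to zero.

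Let $\mathbb E_{x_2,x_3}$ denote expectation over $l$ with density proportional to $e^{\alpha_1l}f_2(x_2-l)f_3(x_3-l)$. Eqs. (10) and (12) give

$$\mathbb E_{x_2,x_3}\big[1-\tilde f_1(x_1-l)\big]=d_3(x_1-x_2)+d_2(x_1-x_3)-d_3(x_1-x_2)\,d_2(x_1-x_3).\tag{15}$$

The right tail of $l$ has order $e^{-2\tau_1l}$, and $\tilde f_1(-1)\le e^{-2\alpha_1}<1$. So $d(x)\gtrsim e^{-2\tau_1x}$ for $x\ge0$, and the same holds with $\tau_2$ and $\tau_3$. Fekete's lemma now gives a number $\beta$ such that

$$0<\beta\le2\min_i\tau_i,\qquad d(x)=e^{-\beta x+o(x)},\qquad Cd(x)\ge e^{-\beta x}\quad(x>0).\tag{16}$$

**Step 5: a difference equation.** Label the indices so that $\tau_1$ is largest. For $0<\gamma<\beta$, put $D_i(\gamma)=\int e^{\gamma x}d_i(x)\,dx$. By Eq. (16), these integrals are comparable and tend to infinity as $\gamma\uparrow\beta$.

Integrate Eq. (15) against $e^{\gamma x_1}$. The product term stays bounded as $\gamma\uparrow\beta$, so

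$$\mathbb E_{x_2,x_3}[e^{\gamma l}]\int e^{\gamma x}(1-\tilde f_1(x))\,dx=e^{\gamma x_2}D_3(\gamma)+e^{\gamma x_3}D_2(\gamma)+O(1).$$

Along a sequence $\gamma\uparrow\beta$, the ratio $D_3/(D_2+D_3)$ tends to some $q\in(0,1)$. Then, for all $x_2,x_3$,

$$\frac{\mathbb E_{x_2,x_3}[e^{\gamma l}]}{\mathbb E_{0,0}[e^{\gamma l}]}\longrightarrow qe^{\beta x_2}+(1-q)e^{\beta x_3}.\tag{17}$$

*Case 1: $\beta=2\tau_1$.* Then all $\tau_i$ equal $\beta/2$. As $\gamma\uparrow\beta$,

$$(\beta-\gamma)\int e^{(\alpha_1+\gamma)l}f_2(x_2-l)f_3(x_3-l)\,dl\to e^{\alpha_2x_2+\alpha_3x_3}.$$

Eqs. (12) and (17) give $w_1(0)/w_1(u)=qe^{\beta u/2}+(1-q)e^{-\beta u/2}$. Since $w_1$ is even, $w_1\propto\operatorname{sech}(\beta u/2)$, and the same argument applies to $w_2$ and $w_3$. So $\Phi$ is proportional to Eq. (5) with $\beta'=2\beta$.

The function $\Phi$ determines $K_1(s)+K_2(t)+K_3(-s-t)$, and hence each $K_i''$. By evenness, $K_i-K_i^*$ is constant. This finishes Case 1.

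*Case 2: $\beta<2\tau_1$.* Now Eq. (17) gives

$$\mathbb E_{x_2,x_3}[e^{\beta l}]=r_2e^{\beta x_2}+r_3e^{\beta x_3},\qquad r_2,r_3>0 .$$

With $u=x_2-x_3$, and using Eq. (12), this is

$$\int f_2(u+v)e^{-\tau_3(u+v)}f_3(v)e^{-(\tau_2+\beta)v}\,dv=Z\,(r_2e^{\beta u}+r_3)\,w_1(u).$$

Define

$$R_i(s)=\frac{F_i(s+\beta/2)}{F_i(s-\beta/2)}\quad(i=2,3),\qquad T(s)=\frac{W(s+\beta/2)}{W(s-\beta/2)},\qquad A=\tau_1-\frac\beta2>0 .$$

Take the Laplace transform at $s-\beta/2$ and divide by Eq. (13), which has no zeros by Step 2. Together with the symmetric identity, this gives

$$R_3(s+\tau_2)=r_3+r_2T(s),\qquad R_2(s+\tau_3)=r_2+r_3T(s),\qquad|\operatorname{Re}s|<A .\tag{18}$$

The remaining steps treat Case 2.

**Step 6: the mapping problem.** By evenness, $R_2$, $R_3$ and $T$ have modulus one on the imaginary axis, and exceed one at positive real points of their strips. Assume $r_2\ge r_3$ without loss of generality.

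On $\Sigma=\{0\le\operatorname{Re}s\le\tau_2\}$, the function $R_3$ is analytic and has no zeros. It maps the left side into the boundary of the open unit disc $\mathbb D$. By Eq. (18), it maps the right side into the boundary of $\mathbb D'=\{|\zeta-r_3|<r_2\}$. By Eq. (11), $\log|R_3|=O(e^{\rho|\operatorname{Im}s|})$ for some $\rho<\pi/(2\tau_2)$.

By (PL), $R_3$ is bounded. So is $1/R_3$. If $r_2>r_3$, this follows directly from (PL). If $r_2=r_3$, then $1/R_3-1/(2r_2)$ is purely imaginary on the right side, so we reflect across that side and apply (PL) with width $2\tau_2$.

Consider a component of the complement of the two circles. Its points $\zeta$ at positive distance from $R_3(\Sigma)$ form an open subset. They also form a relatively closed subset, because (PL) applied to $1/(R_3-\zeta)$ shows that $|R_3-\zeta|$ is at least the distance from $\zeta$ to the circles. So a component that contains one such point is omitted entirely.

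Since $R_3$ stays away from $\infty$ and $0$, it omits both the common exterior of the discs and $\mathbb D\cap\mathbb D'$. The image of the open strip is open and connected, and it contains points of modulus greater than one. It therefore lies in $\mathbb D'\setminus\overline{\mathbb D}$.

We claim that the circles cross at two points. Since $r_2+r_3=R_3(\tau_2)>1$, the only alternative is $r_2-r_3\ge1$. In that case consider $R_2$ on $0\le\operatorname{Re}s\le\tau_3$. Its two boundary circles enclose the disjoint open discs $\mathbb D$ and $\{|\zeta-r_2|<r_3\}$. As before, $R_2$ is bounded and omits their common exterior, so it maps the open strip into one of them. It is then constant on one side of the strip, and hence everywhere. This is a contradiction.

Let $M$ be a Möbius map sending the two crossing points to $0$ and $\infty$. It maps $\mathbb D'\setminus\overline{\mathbb D}$ onto a sector. The bounded harmonic function $\arg M(R_3)$ is constant on each side of $\Sigma$, apart from isolated points. It is therefore affine in $\operatorname{Re}s$. Thus $R_3$ is a Möbius function of $e^{2\mathrm i\kappa s}$ for some $\kappa>0$. By Eq. (18), so are $T$ and $R_2$.

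**Step 7: the weights.** Each of these three functions equals $1$ at zero. It has a pole at the right end of its real interval of definition, a zero at the left end, and no zero or pole in between. Consequently $T$, $R_2$ and $R_3$ equal

$$\frac{\sin\kappa(B+s)}{\sin\kappa(B-s)}\quad\text{with}\quad B=A,\ \ A+\tau_3,\ \ A+\tau_2\ \text{ respectively},\tag{19}$$

and $0<2\kappa B<\pi$ in each case.

Compute $r_3$ from the first identity in Eq. (18) as $s\to-A$, and from the second as $s\to A$. Do the same for $r_2$ with the identities exchanged. We obtain

$$\sin2\kappa\tau_2=\sin2\kappa(A+\tau_3),\qquad\sin2\kappa\tau_3=\sin2\kappa(A+\tau_2).$$

All four angles lie in $(0,\pi)$. Since $A>0$, the angles cannot be equal in both equations. So $2\kappa(A+\tau_2+\tau_3)=\pi$, that is,

$$\pi/\kappa=2(\tau_1+\tau_2+\tau_3)-\beta=\beta'.$$

Now use Eq. (6) and the standard integral

$$\int_0^\infty\frac{\cosh zu-1}{u\sinh(\beta'u/2)}\,du=-\log\cos\kappa z .$$

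For $i=2,3$ they give

$$K_i^*(s+\tfrac\beta2)-K_i^*(s-\tfrac\beta2)=\log\frac{\cos\kappa(s-\tau_i)}{\cos\kappa(s+\tau_i)}=\log R_i(s).$$

The last equality is Eq. (19), where $B=\beta'/2-\tau_i$. Hence $K_i-K_i^*$ has period $\beta<2\alpha_i$. The function $K_i^*$ obeys Eq. (11) for the same reason as $K_i$, so the difference is constant by (Per).

Finally, Eq. (14) and evenness give $\nabla_3K_1=\nabla_1K_3$, and Eq. (6) gives $\nabla_3K_1^*=\nabla_1K_3^*$. So $K_1-K_1^*$ has period $2\tau_3$ and is constant as well. Thus $f_i\propto V_{\alpha_i}$ for all $i$. Undoing the translations and tilts, and using Eq. (16), we obtain an FV triple. ∎

### A.4 Proof of Theorem 4.4

Pure selection is preserved by rescaling and translating each coordinate, so we work with $p$.

**1) The "if" part.** FV triples are covered by Theorem 4.1. For centered Gaussian sources,

$$p\propto e^{-(Px^2-2Qxy+Ry^2)/2},\qquad Q>0,\quad PR>Q^2 .$$

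Choose $Q/R<\mu<P/Q$ and $c(u)=e^{-Qu^2/(2\mu)}$. Then $p/c(y-\mu x)$ is proportional to a product of two Gaussian densities.

**2) The "only if" part.** Let $p\propto a(x)b(y)c(y-\mu x)$. A convex function on $\mathbb R$ that is bounded above is constant. So Lemma A.1 shows that $\mu>0$ and that $c$ is log-concave and not log-affine.

Let $\phi_a,\phi_b,\phi_c$ be the logarithmic derivatives of $a,b,c$. None is constant, and $\phi_c$ is nonincreasing. Put $e_j=\partial_j\log\Phi$. This is the mean of $\psi_j(x_j-l)$ when $l$ has density proportional to $\prod_if_i(x_i-l)$. With $(x,y)=(x_1-x_3,x_2-x_3)$, we have

$$e_1=\phi_a(x)-\mu\phi_c(y-\mu x),\qquad e_2=\phi_b(y)+\phi_c(y-\mu x),\qquad e_1+e_2+e_3=0 .\tag{20}$$

We use the following rule, in which the other two variables are held fixed:

$$\text{if }\alpha_i^\pm=\infty\text{ and }x_i\to\pm\infty,\text{ then }e_j\to\psi_j(\mp\infty)\text{ for }j\ne i.\tag{21}$$

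For the upper sign, the logarithmic derivative of the density of $l$ tends to $+\infty$ uniformly on every left half-line. So $l\to\infty$ in probability. The law of $l$ increases stochastically with $x_i$, and monotone convergence gives the limit. The lower sign is symmetric.

If $\alpha_1^+=\infty$, then Eqs. (20) and (21) give $\phi_b(y)+\phi_c(-\infty)=\alpha_2^-$ for all $y$. Since $\phi_b$ is not constant, $\phi_c(-\infty)=\alpha_2^-=\infty$. By symmetry,

$$\alpha_1^+=\infty\iff\alpha_2^-=\infty,\qquad\alpha_1^-=\infty\iff\alpha_2^+=\infty .$$

Three cases remain for the four rates $\alpha_1^\pm,\alpha_2^\pm$.

*Case 1: all four are finite.* The domain $D$ is bounded, and Theorem 4.3 gives an FV triple.

*Case 2: all four are infinite.* Each coordinate has all exponential moments given the other. Theorem 4.2, applied in both orders, shows that $S_1$ and $S_2$ are Gaussian. Center them, and let their variances be $v_1,v_2$. Then

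$$\log p=\text{const}-\frac{x^2}{2v_1}-\frac{y^2}{2v_2}+H\Big(\frac x{v_1}+\frac y{v_2}\Big),$$

where $H$ is the log-Laplace transform of $f_3(-l)e^{-(1/v_1+1/v_2)l^2/2}$. The mixed derivative shows that $H''(x/v_1+y/v_2)$ is a function of $y-\mu x$. These two forms are linearly independent because $\mu>0$. So $H''$ is constant, and $S_3$ is Gaussian.

*Case 3: exactly two are infinite.* After changing both signs if necessary, we have

$$\alpha_1^+=\alpha_2^-=\phi_c(-\infty)=\infty,\qquad\alpha_1^-,\alpha_2^+<\infty .$$

The map $(x,y)\mapsto(-y,-x)$ preserves these conditions and replaces $\mu$ by $1/\mu$. So we may assume $\mu\le1$.

Since $e_2\ge-\alpha_2^+$, Eq. (20) shows that $\phi_b$ is bounded below. As $y\to-\infty$, Eq. (21) gives, for every $x$,

$$\phi_a(x)+\phi_b(y)+(1-\mu)\phi_c(y-\mu x)=-e_3\longrightarrow\alpha_3^+ .$$

If $\mu<1$, the left side tends to infinity. If $\mu=1$, a finite limit would make $\phi_a$ constant. Hence $\alpha_3^+=\infty$.

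Now fix $u,u'\in\mathbb R$, take $(x_1,x_2,x_3)=(0,u,N)$, and let $N\to\infty$. By Eq. (21),

$$\phi_a(-N)-\mu\phi_c\big(u-(1-\mu)N\big)\longrightarrow\alpha_1^- .$$

The bound $e_1\le\alpha_1^-$ gives $\phi_a(-N)\le\alpha_1^-+\mu\phi_c(u')$. Monotonicity gives $\phi_c(u-(1-\mu)N)\ge\phi_c(u)$. Therefore $\phi_c(u')\ge\phi_c(u)$ for all $u,u'$, so $\phi_c$ is constant. This contradiction excludes Case 3 and completes the proof. ∎
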